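\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\newenvironment{pf}[1][Proof]{\par\textit{#1:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\ld}{\lambda}
\newcommand{\Pre}{\operatorname{Pre}}

\begin{document}
\title{Which Metrics Make a Specification $\ld$-Controllable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ld$-controllability of Cao and Ying is defined relative to a metric on events. We ask which metrics make a given prefix closed regular specification $\ld$-controllable in a finite plant. For each $k\geq1$ and each rational $\ld\in(0,1/16]$, we construct a finite set of events on the real line, of which $k$ slide along intervals and the others stay at rational points. The parameter values that make a specification $\ld$-controllable always form an effectively closed subset of $[0,1]^k$. Conversely, we prove that every effectively closed subset arises in this way, up to the addition of points with rational coordinates. In particular, for the event set with one sliding event, $\ld$-controllability is decidable if and only if that event sits at a rational point. It is also undecidable whether $\ld$-controllability at a rational position survives all sufficiently small displacements.
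\end{abstract}

\section{Introduction}

In the supervisory control theory of Ramadge and Wonham \cite{RW87}, the behaviors that can be enforced on a discrete event system are described by controllable languages. When a specification $K$ fails to be controllable, some other language has to take its place. Cao and Ying \cite{CY06} proposed to choose it by similarity. They start from a metric $d$ on events, extend it to strings as a discounted sum, and extend it to languages as a Hausdorff distance. They call $K$ \emph{$\ld$-controllable} if some controllable language lies within distance $\ld$ of it. They characterize this property and give an algorithm for finite $K$.

The metric is fixed throughout that theory, but it is a modelling choice. For instance, events may be labelled by physical quantities and compared by the differences of their labels. One then wants to know what happens when a label changes. This paper asks: \emph{for a given plant, specification and tolerance, what can the set of metrics that make the specification $\ld$-controllable look like?} For a finite plant language, the set is described by finitely many linear inequalities in the distances. For a finite automaton with cycles and a regular specification, each rational metric can still be tested by finite automata, so one might expect a similarly simple answer.

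We show that, away from rational metrics, the set can be as complicated as computability allows. We construct a finite set of events on the real line, only one of them controllable, in which $k$ events move with parameters $x_1,\ldots,x_k\in[0,1]$. The tolerance is any fixed rational $\ld\in(0,1/16]$. For a finite plant and a prefix closed regular specification, call the set of $x$ at which the specification is $\ld$-controllable its \emph{controllability region}. Every such region is effectively closed, which means that its complement can be enumerated as a union of open rational boxes. Our main result, Theorem \ref{Tmain}, is the converse: for every effectively closed $P\subseteq[0,1]^k$ there is a region $\mathscr R$ with
$$P\subseteq\mathscr R\subseteq P\cup\mathbb Q^k .$$
The exception at rational points cannot be removed. With one moving event, it follows that $\ld$-controllability on this event set is undecidable at \emph{every} irrational position of that event. Robustness to small displacements is undecidable as well, although that question involves rational data only.

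The string metric of \cite{CY06} is an accumulating distance in the sense of quantitative verification \cite{F22}. Discounted sums with rational weights and discount $1/2$ can be compared by finite automata, as shown by Boker and Henzinger \cite{BH14} and by Bansal, Chaudhuri and Vardi \cite{BCV18}. We use their method for rational metrics and claim no novelty for it. The well-known difficulties of discounted-sum automata concern other discount factors (see \cite{B26}), whereas we keep the factor $1/2$ and vary the weights. In supervisory control, nearest achievable behaviors have also been studied for probabilistic systems, under a given pseudometric \cite{PL12}.

The closest results that we know concern other models. Puri \cite{P99} and Miller \cite{M00} proved that irrational constants make reachability in timed automata undecidable. Presburger arithmetic with multiplication by an irrational scalar is decidable for quadratic scalars \cite{H19}. For the other algebraic irrationals, Hieronymi, Nguyen and Pak \cite{HNP18} proved it undecidable with four quantifier blocks, building on work of Hieronymi and Tychonievich. Storing information in the fractional parts of multiples of an irrational number is an idea from this line of work. We also use the classical device of searching a purported computation for an error, in a form close to its use for register automata \cite{NSV04}. Our setting offers neither clocks nor freely nested quantifiers, so the arithmetic must be carried out by the Hausdorff distance and the uncontrollable events. The resulting construction works for all irrationals simultaneously, quadratic ones included. This uniformity is what yields a description of the regions in addition to undecidability.

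Section II fixes notation, and Section III establishes the restrictions that every region obeys. The main theorem and its consequences are proved in Section IV. Section V works out a small instance, and Section VI discusses the scope of the results.

\section{Preliminaries}

Let $E$ be a finite event set, partitioned into controllable events $E_c$ and uncontrollable events $E_{uc}$. We write $\epsilon$ for the empty string and $l(s)$ for the length of $s$. The string $s[n]$ is the prefix of $s$ of length $n$, or $s$ itself if $l(s)<n$. The set of finite prefixes of the members of a set $A$ of finite or infinite strings is $\Pre(A)$.

A \emph{plant} is a finite deterministic automaton $G$ with prefix closed language $L(G)\subseteq E^*$. A language $N\subseteq L(G)$ is \emph{controllable} if $\Pre(N)E_{uc}\cap L(G)\subseteq\Pre(N)$. Throughout the paper, a \emph{specification} is a nonempty, prefix closed, regular language $K\subseteq L(G)$, given by a finite automaton.

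Let $d:E\times E\to[0,1]$ be a metric. Put $d(e,\epsilon)=d(\epsilon,e)=1$ for $e\in E$ and $d(\epsilon,\epsilon)=0$. Padding finite strings with $\epsilon$, define
$$d(s,t)=\sum_{i\geq1}2^{-i}d(s_i,t_i)\qquad(s,t\in E^*\cup E^\omega).$$
This makes $E^*\cup E^\omega$ a compact metric space, and
\begin{equation}\label{Etrunc}
d(s[n],t[n])\leq d(s,t)\leq d(s[n],t[n])+2^{-n}.
\end{equation}
The induced Hausdorff distance between languages is also written $d$. The empty language is at distance $1$ from every other language.

\begin{Def}[\cite{CY06}]
A \emph{realization} of $K$ is a controllable language $\widetilde K\subseteq L(G)$ with $d(\widetilde K,K)\leq\ld$. If one exists, $K$ is \emph{$\ld$-controllable} under $d$.
\end{Def}

We write $\widehat A$ for the topological closure of $A$ in $E^*\cup E^\omega$. If $A$ is a prefix closed language, then $\widehat A$ consists of the strings all of whose finite prefixes lie in $A$.

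\begin{Lem}\label{Lbasic}\

1) A $\ld$-controllable specification has a nonempty prefix closed realization.

2) If $A,B$ are nonempty and $d(A,B)\leq\ld$, then for each $s\in\widehat A$ there is $t\in\widehat B$ with $d(s,t)\leq\ld$.

3) If $s,t$ are infinite, then $d(s,t)\leq d(s,t[n])$. The inequality is strict if $d(s_i,t_i)<1$ for some $i>n$.
\end{Lem}
\begin{pf}
By (\ref{Etrunc}), the prefix closure of a realization of a prefix closed language is again a realization; see also \cite[Remark 1]{CY06}. It is nonempty if $\ld<1$, and for $\ld=1$ we may take $L(G)$. Part 2) holds because $\widehat B$ is compact and the distance to it is continuous. Part 3) holds because every event is at distance $1$ from $\epsilon$.
\end{pf}

A set $P\subseteq[0,1]^k$ is \emph{effectively closed} if it is obtained from $[0,1]^k$ by removing a recursively enumerable family of open boxes with rational corners. Such a set is always presented by a program that enumerates the boxes.

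\section{Controllability Regions}

We consider the following simple families of metrics.

\begin{Def}
A \emph{$k$-parameter layout} of $E$ assigns to each $x\in[0,1]^k$ an injective map $p_x:E\to[0,1]$ as follows. There are $k$ events $e_1,\ldots,e_k$ such that $p_x(e_i)$ is an increasing affine function of $x_i$ with rational coefficients. Every other event has a rational position independent of $x$. We put $d_x(e,e')=|p_x(e)-p_x(e')|$. For a fixed rational $\ld$, the \emph{controllability region} of $K$ in $G$ is
$$\mathscr R(G,K)=\{x\in[0,1]^k: K\mbox{ is $\ld$-controllable under }d_x\}.$$
\end{Def}

The first restriction on regions is that a failure of $\ld$-controllability shows up at a finite depth. Let $A_{\leq n}$ denote the set of strings of $A$ of length at most $n$. Let $\mathscr C_n$ be the finite class of nonempty prefix closed $N\subseteq L(G)_{\leq n}$ such that $NE_{uc}\cap L(G)_{\leq n}\subseteq N$. Define
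$$\ld_n(d)=\min_{N\in\mathscr C_n}d(N,K_{\leq n}),\qquad \ld^*(d)=\sup_n\ld_n(d).$$

\begin{Prop}\label{Pclosed}\

1) $K$ is $\ld$-controllable under $d$ if and only if $\ld^*(d)\leq\ld$.

2) $\ld_n(d)\leq\ld^*(d)\leq\ld_n(d)+2^{-n}$ for all $n$.

3) Every controllability region is effectively closed, uniformly in $G$ and $K$.
\end{Prop}
\begin{pf}
1) By (\ref{Etrunc}), truncation does not increase the distance between nonempty prefix closed languages. Truncating a realization given by Lemma \ref{Lbasic} therefore shows that $\ld_n(d)\leq\ld$ for all $n$. Conversely, suppose that these inequalities hold. The pairs $(n,N)$ with $N\in\mathscr C_n$ and $d(N,K_{\leq n})\leq\ld$ form an infinite, finitely branching tree under truncation. By K\"onig's lemma it has an infinite branch. The union of the languages on this branch is prefix closed, controllable, and within $\ld$ of $K$.

2) If $N\in\mathscr C_n$ attains $\ld_n(d)$, then $\{s\in L(G):s[n]\in N\}$ is controllable. By (\ref{Etrunc}), it is within $\ld_n(d)+2^{-n}$ of $K$. Now apply 1).

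3) The function $x\mapsto\ld_n(d_x)$ is built from finitely many rational affine functions by taking maxima and minima, and this expression is computable from $G,K,n$. The sets $\{x:\ld_n(d_x)>\ld\}$ can thus be enumerated as unions of open rational boxes, intersected with the cube. By 1), their union is the complement of the region.
\end{pf}

The second restriction concerns rational points. It follows by combining \cite{CY06} with the method of \cite{BH14,BCV18}.

\begin{Prop}\label{Prat}
Given $G$, $K$, a rational-valued metric $d$ and a rational $\ld$, it is decidable whether $K$ is $\ld$-controllable.
\end{Prop}
\begin{pf}
For finite strings $s,t$, put $r_0=\ld$ and $r_i=2r_{i-1}-d(s_i,t_i)$ for $i\leq\max\{l(s),l(t)\}$. Then $d(s,t)\leq\ld$ if and only if the last $r_i$ is nonnegative. Each of the conditions $r_i<0$ and $r_i\geq1$ persists once it holds. All $r_i$ have a common denominator, so only finitely many other values occur. Hence a finite automaton reading $s$ and $t$ in parallel decides whether $d(s,t)\leq\ld$.

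It follows that $B(A,\ld)=\{t\in L(G):d(s,t)\leq\ld\mbox{ for some }s\in A\}$ is effectively regular for regular $A$. So is the supremal controllable sublanguage $A^\uparrow$ \cite{WR87}. By \cite[Lemma 1 and Theorem 1]{CY06}, $K$ is $\ld$-controllable if and only if $K\subseteq B(B(K,\ld)^\uparrow,\ld)$, and this inclusion is decidable.
\end{pf}

There are effectively closed sets for which membership of rational points is undecidable. By Proposition \ref{Prat}, such a set is not a region.

\section{Universality of Regions}

We now show that rational points are the only obstacle.

\begin{Thm}\label{Tmain}
Let $k\geq1$, and let $\ld\in(0,1/16]$ be rational. There are a finite event set $E$ with exactly one controllable event and a $k$-parameter layout of $E$ with the following property. From any effectively closed $P\subseteq[0,1]^k$, one can compute a plant $G$ over $E$ and a prefix closed regular specification $K$ such that
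$$P\subseteq\mathscr R(G,K)\subseteq P\cup\mathbb Q^k.$$
Consequently, the sets $\mathscr R(G,K)\setminus\mathbb Q^k$ are exactly the sets $P\setminus\mathbb Q^k$ with $P$ effectively closed.
\end{Thm}

The proof has three steps. Step 1) gives a regular language of certificates for the statement $x\notin P$. Step 2) shows that a certificate is incorrect precisely when a certain unstable scalar recursion can be kept bounded. Step 3) builds a plant in which approximating the specification forces the supervisor to keep that recursion bounded for every certificate. We fix $b=2^7=128$, because one letter will be encoded by seven events.

\subsection*{Step 1) Certificates}

Consider finitely many real registers, all initially zero. An \emph{instruction} is either an \emph{addition}, which adds one of $\pm1,\pm x_1,\ldots,\pm x_k$ to a named register, or a \emph{check} of a named register, which changes nothing. A \emph{program} is a finite string of instructions. It is \emph{valid at $x$} if each checked register is positive at the time of the check.

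\begin{Lem}\label{Lprog}
From $P$ one can compute a regular language $\Pi$ of programs such that, for all $x\in[0,1]^k$, some member of $\Pi$ is valid at $x$ if and only if $x\notin P$. The number of registers depends only on $k$.
\end{Lem}
\begin{pf}
Let $H$ be the set of tuples $(q,a_1,\ldots,a_k)\in\mathbb N^{k+1}$ with $q\geq1$ for which the open cube $\{x:|qx_i-a_i|<1\mbox{ for all }i\}$ is contained in one of the boxes removed to form $P$. Then $H$ is recursively enumerable, and a point of $[0,1]^k$ lies outside $P$ if and only if it lies in one of these cubes.

By the universality of counter machines \cite{M67}, we can compute a counter machine that halts exactly on the inputs in $H$, with a number of counters depending only on $k$. We view it as a finite graph whose edges are labelled by increments, decrements of positive counters, and tests for zero.

Our variables are the counters and $k$ further real variables $z_1,\ldots,z_k$. Each variable $z$ is represented by two registers $z^+$ and $z^-$, holding $1+z$ and $1-z$. To increase $z$ by $v$ means to add $v$ to $z^+$ and $-v$ to $z^-$. A program in $\Pi$ has four parts.
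\begin{enumerate}
\item Add $1$ to every register.
\item Perform any number of rounds. A round either increases the input counter $q$ by $1$ and every $z_i$ by $x_i$, or, for one $i$, increases the input counter $a_i$ by $1$ and $z_i$ by $-1$.
\item Check $z_i^+$ and $z_i^-$ for every $i$.
\item Follow any path of the graph from the initial state to the halting state. An increment increases the counter by $1$. A decrement of $z$ increases it by $-1$ and then checks $z^+$. A zero test of $z$ checks $z^-$.
\end{enumerate}
This language is regular. The second part loads an arbitrary input and leaves $z_i=qx_i-a_i$. The third part succeeds exactly when $|z_i|<1$ for all $i$. Since the counters are integers, the fourth part succeeds exactly when the path is a halting computation on that input.
\end{pf}

A finite automaton cannot test validity, so we shall attach an approximate register value to each instruction. These values are encoded by means of the following standard fact, whose proof we include for completeness.

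\begin{Lem}\label{Ldense}
Let $y$ be irrational. The numbers $Yy$, where $Y$ ranges over finite sums of distinct powers $b^i$ with $i\geq0$, are dense modulo $1$.
\end{Lem}
\begin{pf}
Let $C_m\subseteq\mathbb R/\mathbb Z$ be the closure of the set of those numbers $Yy$ that use only exponents $i\geq m$, and let $C=\bigcap_mC_m$. Given $u,v\in C$ and $m$, approximate $u$ with exponents at least $m$, and then approximate $v$ with exponents larger than all those already used. This shows that $u+v\in C$. A nonempty closed subsemigroup of a compact group is a subgroup, so $C$ is finite or is the whole circle.

Suppose that $qC=\{0\}$ for an integer $q\geq1$. All limit points of the sequence $b^iy$ lie in $C$. Hence the distance from $qb^iy$ to $\mathbb Z$ tends to zero. But this distance is never zero, and whenever it is below $1/(2b)$, it is multiplied by $b$ at the next step. This is a contradiction, so $C_0\supseteq C=\mathbb R/\mathbb Z$.
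\end{pf}

Let $\Gamma$ consist of all instructions and the symbols $\langle1\rangle,\ldots,\langle k\rangle,\circ,\bullet,\diamond$. This alphabet depends only on $k$. A \emph{certificate} is a string
$$w=\langle h\rangle\, I_1u_1\,I_2u_2\cdots I_mu_m\,\diamond^{\nu+1},$$
where $I_1\cdots I_m\in\Pi$, each $u_j\in\{\circ,\bullet\}^*$, and $\nu\geq0$. The certificates form a regular language $W$.

Let $n=l(w)$, and give position $i$ the weight $b^{n-i}$. Let $M=b^\nu$, which is the weight of the first $\diamond$. Let $X_j$ be the total weight of the positions in $u_j$ that carry $\bullet$, and put $X_0=0$. Let $v_j$ be the quantity added by $I_j$, with $v_j=0$ for a check. Let $j'$ be the index of the last instruction before $I_j$ on the same register, or $0$ if there is none. The \emph{forms} of $w$ are the following affine functions of $x$:
\begin{align}
&X_jx_h+M &&(1\leq j\leq m),\tag{F1}\\
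&(X_{j'}-X_j)x_h+v_j &&(1\leq j\leq m),\tag{F2}\\
&X_jx_h &&(I_j\mbox{ a check}).\tag{F3}
\end{align}
We call $w$ \emph{correct at $x$} if the value of every form lies in $(0,2M)+8M\mathbb Z$.

\begin{Lem}\label{Lcert}\

1) If $x\in P$, then no certificate is correct at $x$.

2) If $x\in[0,1]^k\setminus(P\cup\mathbb Q^k)$, then some certificate is correct at $x$.
\end{Lem}
\begin{pf}
For a program $I_1\cdots I_m$, let $r_j$ be the content of the register of $I_j$ just after that instruction. With $r_0=0$, we have $r_j=r_{j'}+v_j$.

1) Suppose that $w$ is correct at $x$. By (F1), there are $y_j\in(-M,M)$ with $y_j\equiv X_jx_h\pmod{8M}$. Put $y_0=0$. The number $y_{j'}+v_j-y_j$ lies in $(-3M,3M)$, and this interval meets $(0,2M)+8M\mathbb Z$ only in $(0,2M)$. So (F2) gives $y_j<y_{j'}+v_j$. By induction, $y_j<r_j$ for $j\geq1$. In the same way, (F3) gives $y_j>0$ at every check. The program is therefore valid at $x$, and $x\notin P$ by Lemma \ref{Lprog}.

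2) Choose a program in $\Pi$ that is valid at $x$, and an index $h$ with $x_h$ irrational. Keep $y_0=0$ and consider the conditions
\begin{equation}\label{Eopen}
|y_j|<M,\qquad 0<y_{j'}+v_j-y_j<2M,\qquad y_j>0\mbox{ at checks}.
\end{equation}
For $y_j=r_j-j\zeta$, the middle expression equals $(j-j')\zeta$. These values satisfy (\ref{Eopen}) if $\zeta>0$ is small and $M=b^\nu$ is large. Fix such $\zeta$ and $\nu$. Since the inequalities are strict, there are nonempty open intervals $J_1,\ldots,J_m$ such that (\ref{Eopen}) holds whenever $y_j\in J_j$ for all $j$.

Choose $u_m,u_{m-1},\ldots,u_1$ in this order. When $u_j$ is chosen, the number $n_j$ of letters to its right is already known. We can thus obtain $X_j=b^{n_j}Y$ for any finite sum $Y$ of distinct powers of $b$, without changing $X_{j+1},\ldots,X_m$. By Lemma \ref{Ldense}, applied to $b^{n_j}x_h/(8M)$, we can arrange that $X_jx_h\in J_j+8M\mathbb Z$. The resulting certificate is correct by (\ref{Eopen}).
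\end{pf}

\subsection*{Step 2) Objections}

Let $F$ be the finite set of affine functions $f=a+\ell$, where $a$ is an integer with $|a|\leq b+2$ and the linear part $\ell$ is one of $0,\pm x_1,\ldots,\pm x_k$. Thus $|f(x)|\leq b+3$ on the cube. A string $t=(\gamma_1,f_1)\cdots(\gamma_n,f_n)$ with all $f_j\in F$ has the \emph{label} $\gamma_1\cdots\gamma_n$ and the \emph{residuals}
$$\rho_0=0,\qquad\rho_j=b\rho_{j-1}+f_j(x).$$
We call $t$ \emph{stable at $x$} if $|\rho_j|\leq1$ for all $j\leq n$.

Each form $g$ of a certificate $w$ of length $n$ has an expansion
$$g=g(0)+\sum_{i=1}^nb^{n-i}\ell_i,\qquad\ell_i\in\{0,\pm x_1,\ldots,\pm x_k\},$$
defined as follows. For (F1) and (F3), put $\ell_i=x_h$ at the $\bullet$ positions of $u_j$. For (F2), put $\ell_i=-x_h$ at those positions, put $\ell_i=x_h$ at the $\bullet$ positions of $u_{j'}$ if $j'>0$, and let $\ell_n$ be the linear part of $v_j$. All other $\ell_i$ are zero. These prescriptions do not overlap, since the last letter of $w$ is $\diamond$.

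An \emph{objection} to $w$ is a string $(w_1,f_1)\cdots(w_n,f_n)$ over $\Gamma\times F$ such that, for some form $g$ of $w$:

(O1) the linear part of $f_i$ is $\ell_i$ for every $i$; and

(O2) the integer $A=g(0)-\sum_ib^{n-i}f_i(0)$ is congruent modulo $8M$ to one of $2M+1,\ldots,8M-1$.

\noindent Let $T$ be the language of all objections to certificates.

\begin{Lem}\label{Lobj}\

1) $T$ is regular, and an automaton for it is computable from $P$.

2) A certificate is incorrect at $x$ if and only if some objection to it is stable at $x$.
\end{Lem}
\begin{pf}
1) An automaton can check that the label lies in $W$. It can guess a form by guessing its type and the segments $I_ju_j$ and $I_{j'}u_{j'}$, verify that $j'$ is related to $j$ as required, and check (O1) letter by letter.

Since $8M$ divides $b^{\nu+1}$, condition (O2) involves only the positions labelled $\diamond$ and the constant $g(0)\in\{0,1,-1,M\}$. Reading these positions from right to left with a bounded carry, an automaton obtains the $\nu+1$ base-$b$ digits of $A\bmod b^{\nu+1}$. Condition (O2) says that the digit of weight $M$ is congruent modulo $8$ to one of $3,\ldots,7$, or that it is congruent to $2$ and some lower digit is nonzero. The claim follows from the effective closure properties of regular languages, including closure under reversal.

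2) The last residual of an objection is $g(x)-A$. If the objection is stable, then $|g(x)-A|\leq1$. By (O2), $g(x)$ then lies in $[2M,8M]+8M\mathbb Z$, which is the complement of $(0,2M)+8M\mathbb Z$.

Conversely, suppose that some form $g$ has its value in that complement. Choose an integer $A$ in one of the residue classes of (O2) with $|g(x)-A|\leq1$. Put $L_j=\sum_{i\leq j}b^{j-i}\ell_i(x)$. Choose integers $a_0,\ldots,a_n$ such that $|L_j+a_j|\leq1$ for all $j$, taking $a_0=0$ and $a_n=g(0)-A$. Define $f_j=a_j-ba_{j-1}+\ell_j$. The residuals are then $\rho_j=L_j+a_j$, so they lie in $[-1,1]$. Moreover,
$$|f_j(0)|=|\rho_j-b\rho_{j-1}-\ell_j(x)|\leq b+2,$$
so $f_j\in F$. Finally, $\sum_ib^{n-i}f_i(0)=a_n=g(0)-A$. We have obtained a stable objection.
\end{pf}

\subsection*{Step 3) The plant}

The next proposition applies to arbitrary regular languages $W$ and $T$.

\begin{Prop}\label{Pplant}
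Fix $k\geq1$, a finite alphabet $\Gamma$, and a rational $\ld\in(0,1/16]$. There are an event set with one controllable event and a $k$-parameter layout with the following property. Let $W\subseteq\Gamma^*$ and $T\subseteq(\Gamma\times F)^*$ be regular, and let the label of every member of $T$ belong to $W$. Then one can compute a plant $G$ and a specification $K$ such that $x\in\mathscr R(G,K)$ if and only if every $w\in W$ is the label of a member of $T$ that is stable at $x$.
\end{Prop}

The idea is as follows. For each $w$, the specification contains a behavior that the supervisor cannot allow. Its only possible substitutes spell members of $T$ with label $w$. After each letter of a substitute, either of two uncontrollable alarms may occur. One tests $\rho_j\leq1$, and the other tests $\rho_j\geq-1$.

We begin with the events. Take a new symbol $\sharp$ and put
$$\Theta=(\Gamma\times F)\cup\{\tau_0,\tau_{+1},\tau_{-1}\},\qquad
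\tau_0=(\sharp,0),\qquad\tau_\iota=(\sharp,-\iota(b-1))\quad(\iota=\pm1).$$
The letters $\tau_{\pm1}$ are the \emph{alarms}. Put $\chi(\tau)=1$ for an alarm and $\chi(\tau)=0$ otherwise. Choose injective maps $\mu:\Theta\to\mathbb Q\cap[1,2]$ and $c:\Gamma\cup\{\sharp\}\to\mathbb Q\cap[1,2]$. Let $\kappa$ be half the least distance between distinct values of $\mu$. Choose a rational $\eta>0$ with
$$3b^2\eta\leq\kappa,\qquad 64\eta<\frac1{k+1}.$$

We name events by their \emph{coordinates}. The $i$th moving event has coordinate
$$\xi_i=2+\frac{i}{k+1}+64\eta x_i .$$
These coordinates range over pairwise disjoint subintervals of $(2,3)$. For $\tau=(\gamma,f)\in\Theta$ and $\iota=\pm1$, define three blocks of seven events:
\begin{center}
\begin{tabular}{c|ccccccc}
Block&1&2&3&4&5&6&7\\\hline
$D(\gamma)$&$0$&$0$&$0$&$c(\gamma)$&$1$&$3$&$0$\\
$U(\tau)$&$2$&$\mu(\tau)$&$8-2\mu(\tau)$&$c(\gamma)$&$1$&$3$&$\chi(\tau)$\\
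$V_\iota(\tau)$&$\alpha$&$\mu(\tau)$&$8-2\mu(\tau)$&$c(\gamma)$&$\beta$&$\beta'$&$\chi(\tau)$
\end{tabular}
\end{center}
Here $(\beta,\beta')$ is $(1,3)$, $(1,\xi_i)$ or $(\xi_i,\xi_i)$ according as the linear part $\ell$ of $\iota f$ is $0$, $-x_i$ or $x_i$. In each case,
\begin{equation}\label{Eanalog}
\frac{\beta-1}{32}+\frac{3-\beta'}{64}=a+\eta\,\ell(x)
\end{equation}
for a rational $a\in[0,1/8]$ independent of $x$. We set $\alpha=6-2a+2\eta\iota f(0)$, a rational number in $[5,7]$.

Let $E$ consist of the events occurring in these blocks and one further event $\bot$. Equal fixed coordinates denote the same event. All fixed coordinates are rational and lie in $[0,2]\cup[3,7]$, so a moving event never meets another event. Put $\theta=127\ld/256<1/32$. The position of $\bot$ is $1$, and the position of any other event is $\theta$ times its coordinate. This is a $k$-parameter layout, in which all events except $\bot$ lie in $[0,1/4)$.

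The only controllable event is $0$. Note that $U(\tau)$ ends with this event unless $\tau$ is an alarm. If $\tau$ is an alarm, the whole block $U(\tau)$ is uncontrollable.

For blocks $u,v$, let $\delta(u,v)=\sum_{i=1}^72^{-i}|u_i-v_i|$, computed in coordinates. We have $\ld=2\theta\sum_{j\geq1}b^{1-j}$. Hence infinite sequences of blocks satisfy
\begin{equation}\label{Eexcess}
d_x(u^1u^2\cdots,v^1v^2\cdots)=\ld+\theta\sum_{j\geq1}b^{1-j}\bigl(\delta(u^j,v^j)-2\bigr).
\end{equation}

\begin{Lem}\label{Lblock}
Let $\tau=(\gamma,f)$ and $\tau'=(\gamma',f')$ be in $\Theta$, and let $\iota=\pm1$.

1) $\delta(D(\gamma'),U(\tau))\geq2$, with equality if and only if $\gamma'=\gamma$ and $\tau$ is not an alarm.

2) $\delta(D(\gamma'),V_\iota(\tau))>2$.

3) $\delta(V_\iota(\tau),U(\tau))=2+\eta\iota f(x)$.

4) If $\tau'\neq\tau$, then $\delta(V_\iota(\tau'),U(\tau))\geq2+\eta\iota f'(x)+\kappa$.
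\end{Lem}
\begin{pf}
In 1), the first three positions contribute $1+\mu(\tau)/4+(8-2\mu(\tau))/8=2$. The others contribute $|c(\gamma)-c(\gamma')|/16+\chi(\tau)/128$. In 2), the first position alone contributes at least $5/2$. In 3), only positions $1,5,6$ contribute, and by (\ref{Eanalog}) they give
$$(\alpha-2)/2+a+\eta\ell(x)=2+\eta\iota f(x).$$
These three positions of $U(\tau)$ do not depend on $\tau$, so in 4) they give $2+\eta\iota f'(x)$. Positions $2$ and $3$ add $|\mu(\tau)-\mu(\tau')|/2\geq\kappa$.
\end{pf}

Extend $D,U,V_\iota$ letter by letter to finite and infinite strings. The map $U$ is injective. Let $t\in(\Gamma\times F)^j$ have last residual $\rho_j$. Since $\sum_{i>j}b^{-i}(b-1)=b^{-j}$, equation (\ref{Eexcess}) and 3) of Lemma \ref{Lblock} give
\begin{equation}\label{Ealarm}
d_x\bigl(V_\iota(t\tau_\iota^\omega),U(t\tau_\iota^\omega)\bigr)=\ld+\theta\eta\, b^{1-j}(\iota\rho_j-1).
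\end{equation}

\begin{pf}[Proof of Proposition \ref{Pplant}]
Let $T'=\Pre(T)\setminus\{\epsilon\}$, and define four sets of infinite strings:
\begin{align*}
\mathscr D&=\{D(w\sharp^\omega):w\in W\},\\
\mathscr V&=\{V_\iota(\sigma):\iota=\pm1,\ \sigma\in(\Theta\setminus\{\tau_{-\iota}\})^\omega\},\\
\mathscr U&=\{U(t\tau_0^\omega):t\in T\},\\
\mathscr A&=\{U(t\tau_\iota^\omega):t\in T',\ \iota=\pm1\}.
\end{align*}
Put
$$K=\Pre(\mathscr D\cup\mathscr V),\qquad L(G)=K\cup\Pre(\mathscr U\cup\mathscr A)\cup\{0,\,0\bot\}.$$
Both languages are nonempty, prefix closed, and effectively regular. As languages over $E$, they do not depend on $x$. Strings in $\mathscr D$ begin with $0$, those in $\mathscr U\cup\mathscr A$ with $2$, and those in $\mathscr V$ with a coordinate in $[5,7]$. By (\ref{Eexcess}) and 1) of Lemma \ref{Lblock},
\begin{equation}\label{Etight}
d_x\bigl(D(w\sharp^\omega),U(t\tau_0^\omega)\bigr)=\ld\quad\mbox{whenever $t\in T$ has label $w$.}
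\end{equation}

\emph{Sufficiency.} Suppose that every $w\in W$ labels a stable member of $T$. Obtain $\widetilde K$ from $L(G)$ by deleting the string $0$, the strings $U(t)$ for which $t\in T'$ has last residual outside $[-1,1]$, and all extensions of these strings. The string $0$ and each of these strings $U(t)$ end with the controllable event. Thus $\widetilde K$ is prefix closed and controllable.

Consider a string of $K$. If it lies in $\Pre(\mathscr V)$, it belongs to $\widetilde K$. Otherwise it is a prefix of some $D(w\sharp^\omega)$. Choose a stable $t\in T$ with label $w$. All finite prefixes of $U(t\tau_0^\omega)$ lie in $\widetilde K$. By (\ref{Etight}) and (\ref{Etrunc}), the prefix of the same length is within $\ld$ of the given string.

Now consider a string of $\widetilde K\setminus K$. If it lies in $\Pre(\mathscr U)$, it is within $\ld$ of $\Pre(\mathscr D)$, again by (\ref{Etight}) and (\ref{Etrunc}). Otherwise it is a prefix of some $U(t\tau_\iota^\omega)\in\mathscr A$, and it extends $U(t)$ because $U(t)\in\Pre(\mathscr U)$. As it was not deleted, the last residual of $t$ lies in $[-1,1]$. By (\ref{Ealarm}) and (\ref{Etrunc}), the string is within $\ld$ of $\Pre(\mathscr V)$. Hence $\widetilde K$ is a realization.

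\emph{Necessity.} Let $\widetilde K$ be a nonempty prefix closed realization. The second position alone puts $0\bot$ at distance at least $3/16>\ld$ from every string of $K$. So $0\bot\notin\widetilde K$, and controllability gives $0\notin\widetilde K$. Therefore
$$\widetilde K\subseteq\Pre(\mathscr U\cup\mathscr A\cup\mathscr V).$$

Fix $w\in W$ and put $s=D(w\sharp^\omega)$. By 2) of Lemma \ref{Lbasic}, the closure of $\widetilde K$ contains a string $u$ with $d_x(s,u)\leq\ld$. By (\ref{Eexcess}) and Lemma \ref{Lblock}, every string $V_\iota(\sigma)$ with $\sigma\in\Theta^\omega$ is farther than $\ld$ from $s$. Every string $U(\sigma)$ is at distance at least $\ld$ from $s$, with equality only if $\sigma$ has label $w\sharp^\omega$ and contains no alarm.

If $u$ were finite, it would extend to a member of $\mathscr U\cup\mathscr A\cup\mathscr V$. By 3) of Lemma \ref{Lbasic}, that member would be closer than $\ld$ to $s$, which is impossible. So $u$ is infinite. It then has the form $U(\sigma)$ or $V_\iota(\sigma)$, because the strings of these forms make up a closed set. It follows that $u=U(t\tau_0^\omega)$ for some $t\in(\Gamma\times F)^*$ with label $w$. Since $U(t\tau_0)\in L(G)$, we have $t\in T$.

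It remains to prove that $t$ is stable. Suppose not. Let $j$ be the first index with $|\rho_j|>1$, let $\iota$ be the sign of $\rho_j$, and put $\sigma=t[j]\tau_\iota^\omega$. From now on, $\rho_i$ denotes the $i$th residual of $\sigma$. The minimality of $j$, and the identity $\iota\rho_{i+1}-1=b(\iota\rho_i-1)$ for $i\geq j$, give
\begin{equation}\label{Eres}
|\rho_i|\leq2b+3\quad(i\leq j),\qquad\iota\rho_i>1\quad(i\geq j).
\end{equation}
The string $U(t[j])$ lies in $\widetilde K$, and alarm blocks are uncontrollable. Hence all finite prefixes of $U(\sigma)$ lie in $\widetilde K$. By 2) of Lemma \ref{Lbasic}, some $v\in\widehat K$ satisfies $d_x(v,U(\sigma))\leq\ld$. Every string of $K$ has an infinite extension in $\widehat K$, so by 3) of the same lemma we may take $v$ infinite.

Since $\sigma$ contains alarms, 1) of Lemma \ref{Lblock} shows that $v$ is not a sequence of $D$-blocks. As $\mathscr V$ is closed, we get $v=V_{\iota'}(\sigma')$, where $\sigma'$ does not contain $\tau_{-\iota'}$. If $\sigma'=\sigma$, then $\iota'=\iota$, and (\ref{Ealarm}) gives $d_x(v,U(\sigma))>\ld$. So $\sigma'\neq\sigma$.

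Let $i$ be the first index at which $\sigma'$ and $\sigma$ differ. If $i>j+1$, then $\sigma'$ contains $\tau_\iota$, and hence $\iota'=\iota$. Whether or not $i>j+1$, it thus follows from (\ref{Eres}) that $\iota'\rho_{i-1}\geq-(2b+3)$. We estimate (\ref{Eexcess}) by 3) and 4) of Lemma \ref{Lblock}. The blocks before the $i$th contribute $b^{2-i}\eta\iota'\rho_{i-1}$ to the sum. From the $i$th block on we have $\delta-2\geq-\eta(b+3)$, with an additional $\kappa$ at the $i$th. Therefore
\begin{align*}
\frac{b^{i-1}}{\theta}\bigl(d_x(v,U(\sigma))-\ld\bigr)
&\geq b\eta\iota'\rho_{i-1}+\kappa-\eta(b+3)\frac{b}{b-1}\\
&\geq\kappa-\eta\bigl(b(2b+3)+2(b+3)\bigr)\\
&>\kappa-3b^2\eta\ \geq\ 0.
\end{align*}
This contradicts the choice of $v$. Hence $t$ is stable.
\end{pf}

The three steps can now be combined.

\begin{pf}[Proof of Theorem \ref{Tmain}]
Apply Proposition \ref{Pplant} to the alphabet $\Gamma$ of Step 1). The event set and the layout depend only on $k$ and $\ld$. Given $P$, let $W$ and $T$ be the languages of certificates and objections. By Proposition \ref{Pplant} and Lemma \ref{Lobj}, a point $x$ lies in $\mathscr R(G,K)$ if and only if no certificate is correct at $x$. The two parts of Lemma \ref{Lcert} give the two inclusions. The last assertion follows from them and Proposition \ref{Pclosed}.
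\end{pf}

If one of the fixed events may have an irrational position, the characterization becomes exact.

\begin{Coro}
Take the layout of Theorem \ref{Tmain} with $k+1$ parameters, and fix $x_{k+1}=1/\sqrt2$. The sets $\{x\in[0,1]^k:(x,1/\sqrt2)\in\mathscr R(G,K)\}$ are exactly the effectively closed subsets of $[0,1]^k$.
\end{Coro}
\begin{pf}
A section of an effectively closed set at a computable coordinate is effectively closed. For the converse, apply the theorem to $P\times[0,1]$.
\end{pf}

In the next two corollaries, $\ld$ and the layout are those of Theorem \ref{Tmain} with $k=1$.

\begin{Coro}\label{Cdich}
Fix $x\in[0,1]$. The problem of deciding, given $G$ and $K$, whether $K$ is $\ld$-controllable under $d_x$ is decidable if and only if $x$ is rational. For irrational $x$, its set of negative instances is many-one equivalent to the halting problem with the binary expansion of $x$ as oracle.
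\end{Coro}
\begin{pf}
Proposition \ref{Prat} covers rational $x$. Let $x$ be irrational. By Proposition \ref{Pclosed}, the negative instances are recursively enumerable relative to $x$, so they reduce to that halting problem.

Conversely, given an oracle machine, enumerate the binary strings $z$ such that the machine halts using only the initial segment $z$ of its oracle. Obtain $P$ by removing the corresponding intervals $(0.z,\,0.z+2^{-l(z)})$. Since $x$ is irrational, the machine halts with oracle $x$ exactly when $x\notin P$. By the theorem, this holds exactly when $x\notin\mathscr R(G,K)$.
\end{pf}

\begin{Coro}\label{Cmore}\

1) There are a fixed plant and a fixed specification for which it is undecidable, given $n\geq1$, whether the specification is $\ld$-controllable at $x=\sqrt2/2^n$.

2) Given $G$ and $K$ with $1/2\in\mathscr R(G,K)$, it is undecidable whether $\mathscr R(G,K)$ contains a neighborhood of $1/2$. This holds even if the region is promised either to equal $[0,1]$ or to contain only rationals.

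3) The Lebesgue measures of regions are exactly those numbers in $[0,1]$ that are limits of computable nonincreasing sequences of rationals. No algorithm approximates this measure, for all $G$ and $K$, with error less than $1/2$.
\end{Coro}
\begin{pf}
1) Obtain $P$ by removing $(2^{-n},2^{1-n})$ for each $n$ in a fixed undecidable recursively enumerable set.

2) Given a Turing machine, remove nothing while it runs, and remove $(-1,1/2)$ and $(1/2,2)$ if it halts. Then $P=\{1/2\}$ if the machine halts and $P=[0,1]$ otherwise.

3) The measure of an effectively closed set is approached from above as the boxes are removed. Conversely, if $a$ is such a limit, then $[0,a]$ is effectively closed. Adding rational points does not change the measure. The last claim follows from 2).
\end{pf}

\section{Illustrative Example}

The mechanism of Proposition \ref{Pplant} can be seen without certificates. Take $k=1$ and $\Gamma=\{\gamma\}$, and let
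$$W=\gamma\gamma^*,\qquad T=(\gamma,x)\,\{(\gamma,0),(\gamma,-127)\}^*.$$
The first letter loads the position of the moving event into the residual, so that $\rho_1=x$. At each later step the residual is multiplied by $128$, and the supervisor chooses to subtract $a_i\in\{0,127\}$. Thus
$$\rho_{n+1}=128^n\Bigl(x-\sum_{i=1}^na_i128^{-i}\Bigr).$$
The first time a residual leaves $[-1,1]$, an alarm can take the plant farther than $\ld$ from the specification.

Let $C$ be the Cantor set of numbers that have a base-$128$ expansion with digits in $\{0,127\}$. If $x\in C$, choosing its digits keeps all residuals in $[0,1]$. Conversely, if there are stable members of $T$ of every positive length, then $x$ is within $128^{-n}$ of $C$ for every $n$, so $x\in C$. The region is therefore exactly $C$. The specification is $\ld$-controllable for uncountably many positions of the moving event, and from each of them an arbitrarily small displacement can destroy the property.

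In this example the plant only reads the digits of $x$. Certificates let it compare $x$ with the output of an arbitrary computation. For instance, Theorem \ref{Tmain} with $P=\{\pi/4\}$ gives a finite plant and a regular specification for which $\pi/4$ is the only irrational point of the region.

\section{Conclusion and Discussion}

For finite plants and prefix closed regular specifications, we have determined, up to rational points, which sets can be controllability regions: they are the effectively closed sets. Events on a line and a single controllable event suffice to produce all of them.

Two features of the result should be kept in mind. First, it concerns an exact tolerance. By Proposition \ref{Pclosed}, the least feasible tolerance $\ld^*(d)$ can be approximated to any precision from approximations of $d$. For computable metrics, the undecidability lies in comparing it with $\ld$ when the two may be equal. Second, our event set is large and specially arranged. Corollary \ref{Cdich} covers every irrational position in this layout, but it does not say that every metric with an irrational distance leads to undecidability.

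We leave open the classification of individual finite metric spaces, even those with three events. We also leave open the description of regions for specifications that are not prefix closed, to which the truncation argument of Proposition \ref{Pclosed} does not apply.

\end{document}
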